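# Worst-case cost of gradient-based vaccine allocation in meta-population models with balanced mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the effective reproduction number $\mathscr R_v$ suggests a simple vaccination policy: give each dose to the sub-population in which it lowers $\mathscr R_v$ most. We compare the number of doses with which this policy reaches herd immunity to the minimum number. We assume a perfect vaccine and $n$ sub-populations whose mixing matrix $C$ is positive and satisfies the balance condition of Busenberg and Castillo-Chavez. Poghotanyan et al. (J Math Biol 77:1795–1831, 2018) obtained convexity of $\mathscr R_v$ when $-C^{-1}$ is essentially nonnegative. We show that their hypothesis makes the policy exactly optimal for every $n$ and every supply. Among matrices with positive $2\times2$ principal minors, the hypothesis is also necessary if this is to hold for all contact rates. Our main result concerns matrices with nonnegative eigenvalues, for which $\mathscr R_v$ is still convex. For these, the worst-case ratio of doses used to doses needed has order exactly $(\log n)^2$. If negative eigenvalues are allowed, it has order exactly $n$.

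**Keywords** Meta-population model; Reproduction number; Gradient method; Vaccination strategy; Inverse M-matrix; Hilbert matrix

## 1 Introduction

Vaccine usually arrives gradually, and a dose that has been administered cannot be reassigned. It is therefore natural to direct each new dose to the place where its marginal effect is greatest. Feng et al. (2015, 2017) used the gradient of the effective reproduction number $\mathscr R_v$ to identify such targets.

Poghotanyan et al. (2018) analyzed the associated constrained minimization problems. For $n=2$ sub-populations and $\det C>0$, their solution vaccinates one sub-population first and, when an interior optimum exists, then follows a critical ray. For $n>2$ they obtained convexity, the critical ray and bounds on the optimum, assuming that $-C^{-1}$ is essentially nonnegative.

Convexity is known to hold more widely. Under balanced mixing it suffices that the eigenvalues of $C$ be nonnegative (Cairns 1989; Delmas et al. 2021a, Theorem 1.1), and the ray property extends to convex $\mathscr R_v$ (Delmas et al. 2022). One might expect that the sign condition on $C^{-1}$ can simply be replaced by convexity. This paper measures how far that expectation fails when doses are allocated sequentially.

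The question of whether sequential and global optimization agree goes back to Cairns (1989). Duijzer et al. (2016) solved the case of separable mixing by a priority ordering. Delmas et al. (2021b), the work closest to ours, gave families in which the two agree and examples in which they do not. Saha et al. (2015) proved polylogarithmic guarantees for a different greedy rule, which deletes vertices or edges according to counts of closed walks and may miss the threshold by a factor $1+\varepsilon$. None of these results determines the worst-case cost of following the gradient.

For positive, balanced mixing matrices we obtain the following.

| Assumption on $C$ | Worst-case ratio of doses used to doses needed |
|---|---|
| $-C^{-1}$ essentially nonnegative | $1$ |
| nonnegative eigenvalues | $\Theta(\log^2 n)$ |
| no further assumption | $\Theta(n)$ |

The middle row is the main result. Its upper bound uses the dyadic decomposition from the Rademacher–Menshov theorem on orthogonal series (see Kashin and Saakyan 1989). Its lower bound uses the Hilbert matrix, which also underlies the sharpness of that theorem and of the bound for triangular truncation (Kwapień and Pełczyński 1970). These devices are classical. Our contribution is to reduce the vaccination problem to the first and to realize the second in one fixed mixing matrix.

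Section 2 defines the policy. Section 3 treats exact optimality, with the longer proofs deferred to the Appendix. Section 4 proves the two growth rates, and Sect. 5 discusses their scope.

## 2 Description of the problem

We use the SIR meta-population model of Poghotanyan et al. (2018). Sub-population, or group, $i$ has size $N_i>0$, contact rate $a_i>0$ and coverage $p_i\in[0,1]$ by a perfect vaccine. A proportion $c_{ij}$ of its contacts is with group $j$. Throughout the paper, $C=(c_{ij})$ satisfies

$$c_{ij}>0,\qquad \sum_j c_{ij}=1,\qquad a_iN_ic_{ij}=a_jN_jc_{ji}. \tag{2.1}$$

The last equality is the balance condition of Busenberg and Castillo-Chavez (1991). Let $\rho$ be the probability of infection on contact times the mean infectious period, and let $r(\cdot)$ denote the spectral radius. Then

$$\mathscr R_v(p)=r\big(\operatorname{diag}(\rho a_i(1-p_i))\,C\big),\qquad \mathscr R_0=\mathscr R_v(0).$$

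Write $\ell(p)=\sum_iN_ip_i$ for the number of doses and $N=\sum_iN_i$. The two optimization problems, over $p\in[0,1]^n$, are:

**(I)** Minimize $\mathscr R_v(p)$ subject to $\ell(p)=\eta$.

**(II)** Minimize $\ell(p)$ subject to $\mathscr R_v(p)\le1$.

The minimum in Problem (II) is denoted by $\eta_*$.

A *rollout* is a coordinatewise nondecreasing map $P:[0,N]\to[0,1]^n$ with $\ell(P(\tau))=\tau$. It is Lipschitz, and we refer to $\tau$ as time. Group $i$ is *served* at $\tau\in(0,N)$ if $P_i'(\tau)$ exists and is positive. It is *exhausted* if $P_i(\tau)=1$.

We call $P$ a *gradient rollout* if every served group maximizes the benefit per dose,

$$-\frac1{N_i}\frac{\partial\mathscr R_v}{\partial p_i}\big(P(\tau)\big),$$

among the groups that are not exhausted.

When $\mathscr R_0>1$, let $\eta_P$ be the time at which $\mathscr R_v(P(\tau))=1$. We study the ratio $\eta_P/\eta_*$. Any other target in $(0,\mathscr R_0)$ reduces to this one by rescaling $\rho$.

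The hypothesis of Poghotanyan et al. (2018) will be called

**(M)** $C$ is invertible, and the off-diagonal entries of $C^{-1}$ are nonpositive.

### 2.1 Notation

Inequalities and minima of vectors are taken entrywise, $|y|=\sum_i|y_i|$, and $\preceq$ is the positive semidefinite order. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Put

$$b_{ij}=\rho a_ic_{ij}/N_j,\qquad q_i=1-p_i,\qquad x_i=N_iq_i,\qquad X=\operatorname{diag}(x).$$

By (2.1), $B=(b_{ij})$ is symmetric and positive, and

$$\mathscr R_v=r(BX)=\lambda_{\max}(X^{1/2}BX^{1/2}).$$

Conversely, any symmetric positive $B$ and any sizes $N_i$ define a model satisfying (2.1), through $\rho a_i=\sum_jb_{ij}N_j$ and $c_{ij}=b_{ij}N_j/(\rho a_i)$. The matrices $B$ and $C$ differ by positive diagonal factors. Hence $C$ has nonnegative eigenvalues exactly when $B\succeq0$, and (M) holds for $C$ exactly when it holds for $B$.

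For $x\ne0$, the number $R=\mathscr R_v$ is a simple eigenvalue of $BX$. We normalize its positive eigenvector by

$$BXv=Rv,\qquad \max\{v_i:x_i>0\}=1. \tag{2.2}$$

The left eigenvector is $Xv$, so

$$\frac{\partial R}{\partial x_i}=\frac{R\,v_i^2}{\sum_jx_jv_j^2}>0.$$

Thus $R$ decreases strictly along every rollout. The gradient rule becomes

$$v_i=1\quad\text{whenever group } i\text{ is served}. \tag{2.3}$$

Note that $x_iv_i\le x_i$ for all $i$, and that $v_i>1$ is possible only for an exhausted group.

Gradient rollouts exist. Give successive lots of $\delta$ doses to a currently best group, shortening a lot if that group becomes exhausted. By the Arzelà–Ascoli theorem, these rollouts have a uniform subsequential limit $P$ as $\delta\to0$. If group $i$ is strictly worse at $P(\tau)$ than some unexhausted group, the same holds near $\tau$ for the approximations with small $\delta$. Hence $P_i$ is constant near $\tau$. Our bounds apply to every gradient rollout, however ties are broken.

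## 3 Results on exact optimality

### 3.1 Statements of the results

**Theorem 3.1** (Exactness of the gradient rule) *Assume (2.1) and (M). Then the gradient rollout $P$ is unique, and $P(\eta)$ is the unique solution of Problem (I) for every $\eta\in[0,N]$. If $\mathscr R_0>1$, then $\eta_P=\eta_*$.*

In particular, no optimal coverage decreases when the supply grows. This applies to Jacquez mixing with preferences in $(0,1)$, which satisfies (M) by Proposition 4.12 of Poghotanyan et al. (2018).

For the converse, fix $C$ and the products $\omega_i=a_iN_i$. Every choice of positive contact rates, with $N_i=\omega_i/a_i$, then satisfies (2.1).

**Theorem 3.2** (Necessity of the sign condition) *Assume (2.1) and $c_{ii}c_{jj}>c_{ij}c_{ji}$ for all $i\neq j$. If (M) fails, there are contact rates $a_i$, with sizes $N_i=\omega_i/a_i$, for which no rollout solves Problem (I) for all $\eta$.*

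The inequality assumed here is the determinant condition used by Poghotanyan et al. (2018) for $n=2$, imposed on each pair of groups. Both theorems are proved in the Appendix. The first uses the following criterion.

**Lemma 3.3** *Let $B$ be positive definite and $p\ne\mathbf 1$. Suppose that the vector in (2.2) satisfies $v_i\ge1$ whenever $p_i>0$. Then every $p'\neq p$ with $\mathscr R_v(p')\le\mathscr R_v(p)$ has $\ell(p')>\ell(p)$.*

*Proof* Let $R=\mathscr R_v(p)$. We have $RB^{-1}v=Xv$ and $RB^{-1}-X'\succeq0$, and

$$|x'|-|x|=\sum_i(x_i'-x_i)(1-v_i^2)-v^T(RB^{-1}-X')v .$$

If $v_i<1$ then $x_i=N_i$, and if $v_i>1$ then $x_i=0$. So every term of the sum is nonpositive, and $|x'|\le|x|$. Equality requires $(RB^{-1}-X')v=0$. This gives $X'v=Xv$, and hence $x'=x$. ∎

### 3.2 Example: a product of two Jacquez matrices

Consider two age classes in each of two locations, with

$$C=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}\otimes\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad (N_i)=(18,10,10,7),\qquad \rho a_i=39/N_i .$$

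Each factor satisfies (M). The product does not, although its eigenvalues $1,\frac13,\frac13,\frac19$ are positive. Substitution in (2.2) verifies the following values.

| $\mathscr R_v$ | $p$ | $v$ |
|---|---|---|
| $26/15$ | $(0,\ 7/15,\ 7/15,\ 1)$ | $(2/3,1,1,1)$ |
| $1$ | $(0,\ 1,\ 1,\ 11/13)$ | $(1,1,1,1)$ |

By Lemma 3.3, each allocation is uniquely optimal for its target. The most active group must be vaccinated completely for the easier target, but only partially for herd immunity.

## 4 Results for general mixing matrices

### 4.1 Statements of the main results

**Theorem 4.1** (Nonnegative eigenvalues) *Consider models satisfying (2.1) and $\mathscr R_0>1$ in which all eigenvalues of $C$ are nonnegative.*

**(a)** *In every such model with $n$ groups, every gradient rollout satisfies*
$$\eta_P\le(4\log_2n+5)^2\,\eta_* .$$

**(b)** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some such model with at most $n$ groups has*
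$$\eta_P\ge c\,(\log n)^2\,\eta_*$$
*for every gradient rollout.*

**Theorem 4.2** (Arbitrary eigenvalues) *Assume (2.1) and $\mathscr R_0>1$. Every gradient rollout satisfies $\eta_P\le8n\,\eta_*$. For each $n\ge3$ there is such a model with $n$ groups in which every gradient rollout has $\eta_P\ge\frac{n-2}{2}\,\eta_*$.*

### 4.2 Upper bound

*Proof of Theorem 4.1(a)* Let $x^*$ be the unvaccinated numbers in a solution of Problem (II). Write $x(\tau)$ and $R(\tau)\ge1$ for the values along $P$, where $0\le\tau\le\eta_P$. Define

$$z=\min\{x(\eta_P),x^*\},\qquad u(\tau)=\min\{x(\tau),x^*\}-z,\qquad s(\tau)=(x(\tau)-x^*)_+ .$$

Then $x=z+u+s$, and both $u$ and $s$ are nonnegative and nonincreasing. Moreover,

$$z+u(0)=x^*,\qquad u(\eta_P)=0,\qquad |s(0)|=\eta_* .$$

The number $U=|u(0)|$ counts the doses given in excess of the optimal allocation, and

$$\eta_P\le N-|z|=\eta_*+U. \tag{4.1}$$

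We may assume $U>0$. With $Z=\operatorname{diag}(z)$, strict monotonicity then gives $r(BZ)<1$.

*Step 1: Eliminating the individuals vaccinated by neither allocation.* Put

$$K(\tau)=\big(R(\tau)I-BZ\big)^{-1}B=\sum_{k\ge0}R(\tau)^{-k-1}(BZ)^kB .$$

Each matrix $(BZ)^kB=B^{1/2}(B^{1/2}ZB^{1/2})^kB^{1/2}$ is entrywise nonnegative and positive semidefinite. Since $R(\tau)$ decreases, $K(0)$ and all increments of $K$ have both properties.

We claim that, for $y\ge0$ and $Y=\operatorname{diag}(y)$,

$$r\big(B(Z+Y)\big)\le R(\tau)\quad\Longrightarrow\quad y^TK(\tau)y\le|y|. \tag{4.2}$$

Indeed, $F=R(\tau)I-B^{1/2}ZB^{1/2}$ is positive definite and $K(\tau)=B^{1/2}F^{-1}B^{1/2}$. The hypothesis says $B^{1/2}YB^{1/2}\preceq F$, so $F^{-1/2}B^{1/2}Y^{1/2}$ is a contraction. Applying it to the vector $(\sqrt{y_i})$ proves (4.2).

Let $dK$ be the matrix-valued measure on $[0,\eta_P]$ with $dK([0,\tau])=K(\tau)$, including an atom at $0$. For bounded vector-valued functions define

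$$\langle f,g\rangle=\int f(\tau)^T\,dK(\tau)\,g(\tau),\qquad \|f\|_K=\langle f,f\rangle^{1/2}.$$

This is a semi-inner product, and $0\le f\le g$ implies $\|f\|_K\le\|g\|_K$. Regarding $u(0)$ as a constant function, we obtain from (4.2)

$$\|u(0)\|_K^2\le U,\qquad \big\|y\,\mathbb 1_{\{\tau:\ y\le s(\tau)\}}\big\|_K^2\le|y|\quad\text{for each fixed }y\ge0. \tag{4.3}$$

For the second inequality, the indicated set is empty or an interval $[0,\tau']$, and (4.2) applies at $\tau'$.

*Step 2: Using the gradient rule.* Equation (2.2) gives

$$v=K\operatorname{diag}(u+s)\,v\le K(u+s).$$

By (2.3), for almost every $\tau$ we have $v_i=1$ whenever $u_i'(\tau)<0$. Therefore

$$U\le\int(-u')^TKu\,d\tau+\int(-u')^TKs\,d\tau .$$

In the first integral, replace $K(\tau)$ by the entrywise larger matrix $K(\eta_P)$. The result is $\frac12u(0)^TK(\eta_P)u(0)\le U/2$.

In the second, write $K(\tau)=\int_{[0,\tau]}dK(t)$ and use $s(\tau)\le s(t)$ for $t\le\tau$. After exchanging the integrals, it is at most $\langle u(0),s\rangle\le\sqrt U\,\|s\|_K$. It follows that

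$$U\le4\|s\|_K^2. \tag{4.4}$$

*Step 3: A dyadic estimate.* Set $\delta=\eta_*/n^2$, and let

$$\hat s_i=\delta\lfloor s_i/\delta\rfloor,\qquad \check s_i=\min\{s_i,\delta\}.$$

Then $s\le\hat s+\check s$. Taking $y=\lambda e_i$ in (4.3) gives $dK_{ii}(\{s_i\ge\lambda\})\le1/\lambda$. Thus

$$\|\check s_ie_i\|_K^2=\int_0^\delta2\lambda\;dK_{ii}(\{s_i\ge\lambda\})\,d\lambda\le2\delta ,$$

and $\|\check s\|_K\le n\sqrt{2\delta}=\sqrt{2\eta_*}$.

The vector $\hat s(0)$ is a sum of at most $n^2$ pieces of the form $\delta e_i$. Since $\hat s$ is nonincreasing, we can list the pieces as $y_1,y_2,\dots$ so that $\hat s(\tau)=y_1+\dots+y_{k(\tau)}$ for every $\tau$. The binary expansion of $k(\tau)$ splits $\{1,\dots,k(\tau)\}$ into dyadic intervals, at most one of each length.

Let $f_j(\tau)$ be the sum of the pieces in the interval of length $2^j$, or zero if there is no such interval. For a fixed dyadic interval $J$, the vector $y_J=\sum_{k\in J}y_k$ is used only at times when $y_J\le s(\tau)$. Dyadic intervals of equal length are disjoint, so (4.3) gives

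$$\|f_j\|_K^2\le\sum_{J\text{ of length }2^j}|y_J|\le\eta_* .$$

At most $2\log_2n+1$ lengths occur. Consequently,

$$\|s\|_K\le(2\log_2n+1+\sqrt2)\sqrt{\eta_*}.$$

With (4.1) and (4.4), this yields

$$\eta_P/\eta_*\le1+(4\log_2n+2+2\sqrt2)^2\le(4\log_2n+5)^2 .\qquad∎$$

### 4.3 Lower bound

We construct a population in which vaccinating a core $\Omega$ is enough for herd immunity. As $\mathscr R_v$ falls, different subsets $E_m$ of the core become important in turn. Each subset diverts the gradient rule to a decoy group whose size is proportional to $|E_m|$. The subsets must interact weakly, and yet cover a typical member of the core about $\log^2n$ times.

#### 4.3.1 An ordered family of sets

**Lemma 4.3** *For every sufficiently large integer $L$, there are a finite set $\Omega$, subsets $E_1,\dots,E_M$ of equal size $H$, and numbers $D,\kappa$ as follows. The points of $\Omega$ and the sets $E_m$ can be arranged in one list, with the sets in their natural order, so that:*

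**(i)** $|\Omega|+M=O(L^7)$ *and* $MH\ge|\Omega|(\ln L)^2/4000$.

**(ii)** *Each set precedes all of its points.*

**(iii)** *Each point lies in at most $D$ sets, and $|E_m\cap E_l|\le\kappa H$ for $m\ne l$. Also, $\kappa H\ge1$ and $D\sqrt\kappa\le1/100$.*

**(iv)** *Cut the list at any position. Let $T$ be the matrix indexed by the sets before the cut, with zero diagonal and*
$$T_{ml}=\frac1H\,\#\{\text{points of }E_m\cap E_l\text{ after the cut}\},\qquad m\ne l.$$
*Then its Euclidean operator norm satisfies $\|T\|\le1/38$.*

*Proof* Choose a prime $Q\in[L^2,2L^2]$ and put

$$\Sigma=\sum_{d=1}^L\lfloor L/d\rfloor,\qquad H=\lceil Q^2\Sigma/2\rceil,\qquad J=\Big\lfloor\frac H{400QL^2}\Big\rfloor,\qquad M=JL .$$

As $L\to\infty$, we have $\Sigma\sim L\ln L$ and $M\sim Q\ln L/800$. In particular, $M\le Q^2$ for large $L$.

Let $\Omega=\{1,\dots,2L\}\times\mathbb F_Q^3$, and call $\{b\}\times\mathbb F_Q^3$ block $b$. Then $MH/|\Omega|\sim(\ln L)^2/3200$, which gives (i).

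Assign to $m$ the date $t_m=\lceil m/J\rceil$ and a linear form $\lambda_m(\xi)=\xi_0+\alpha_m\xi_1+\beta_m\xi_2$ on $\mathbb F_Q^3$, with the pairs $(\alpha_m,\beta_m)$ distinct. Any two of these forms are linearly independent. Define

$$E_m'=\big\{(b,\xi):\ 1\le b-t_m\le L,\ \ \lambda_m(\xi)\in\{1,\dots,\lfloor L/(b-t_m)\rfloor\}\big\}.$$

Then $|E_m'|=Q^2\Sigma$. If $m\ne l$ and both sets meet block $b$, their intersection in that block has size

$$Q\Big\lfloor\frac L{b-t_m}\Big\rfloor\Big\lfloor\frac L{b-t_l}\Big\rfloor. \tag{4.5}$$

Thus $E_l'$ contains a fraction $\lfloor L/(b-t_l)\rfloor/Q$ of the points of $E_m'$ in block $b$. Summing over $l$, a point of $E_m'$ lies on average in at most $J\Sigma/Q$ other sets $E_l'$. By Markov's inequality, at least half of the points of $E_m'$ lie in at most $D=1+2J\Sigma/Q$ sets altogether. Let $E_m$ consist of $H$ such points.

By (4.5), $|E_m\cap E_l|\le2QL^2$. Take $\kappa=2QL^2/H=O(1/L)$. Since $D=O(\ln^2L)$, property (iii) holds for large $L$.

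For $t=1,\dots,2L$, list first the points of block $t$ and then the sets of date $t$. This gives (ii).

For (iv), let $t$ be the latest date of a set before the cut. Points after the cut lie in blocks $b>t$. By (4.5), $T$ is bounded entrywise by $(QL^2/H)YY^T$, where

$$Y_{mb}=\frac1{b-t_m},\qquad t_m\le t<b .$$

The matrix $Y$ is formed from rows of a section of the Hilbert matrix $\big(1/(i+j-1)\big)_{i,j\ge1}$, each repeated at most $J$ times. The Hilbert matrix has operator norm $\pi$ (Hardy et al. 1952, Chapter IX). Hence

$$\|T\|\le QL^2J\pi^2/H\le\pi^2/400<1/38.\qquad∎$$

#### 4.3.2 The population

*Proof of Theorem 4.1(b)* Fix the family in Lemma 4.3, and number the entries of its list by $k=1,\dots,\nu$, where $\nu=|\Omega|+M$. We regard each entry as a *venue* at which some groups meet.

Let $\varepsilon>0$ be sufficiently small and put $\delta_k=\varepsilon^{2k}$. The constants in $O(\sqrt\varepsilon)$ below may depend on the family, but not on $\varepsilon$, the time or the rollout.

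Each point $i\in\Omega$ is a group of size $1$. There are also *decoy* groups $d_1,\dots,d_{M+1}$, each of size $H/950$. Venue $k$ has an attendance vector $u_k$ and a weight $w_k$:

$$\begin{aligned}
&\text{for a point } i: && u_k=e_i, && w_k=\varepsilon^{-1/2};\\
&\text{for a set } E_m: && u_k=\sum_{i\in E_m}e_i+20e_{d_m}+10e_{d_{m+1}}, && w_k=\frac{19}{20H}.
\end{aligned}$$

Finally, venue $k$ has its own *reservoir* group $f_k$, of size $4(1-\delta_k)/(\delta_kw_k)$. With $\hat u_k=u_k+\frac12e_{f_k}$, define

$$B=\sum_{k=1}^{\nu}\delta_kw_k\,\hat u_k\hat u_k^T+\sigma\mathbf 1\mathbf 1^T,\qquad \sigma=\frac{\varepsilon\delta_\nu}{2N}. \tag{4.6}$$

This matrix is positive and positive semidefinite. By Sect. 2.1, it defines a model of the required kind, with $2\nu+1=O(L^7)$ groups. That $\mathscr R_0>1$ is checked in Step 2.

*Step 1: Vaccinating the core suffices.* Vaccinate all of $\Omega$ and nobody else. If the last term of (4.6) is omitted, the reproduction number is the largest eigenvalue of the Gram matrix

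$$I-\Delta+\Delta^{1/2}G\Delta^{1/2},\qquad \Delta=\operatorname{diag}(\delta_k),\qquad G_{kl}=\sqrt{w_kw_l}\;u_k^TXu_l .$$

Only decoys contribute to $G$. On the venues of sets it is tridiagonal, with diagonal entries $0.5$ and off-diagonal entries $0.2$. Elsewhere it vanishes. Thus $G\preceq0.9I$, and restoring the last term gives

$$\mathscr R_v\le1-0.1\delta_\nu+\sigma N<1 .$$

Hence

$$\eta_*\le|\Omega|. \tag{4.7}$$

*Step 2: The venues become important one at a time.* Fix a gradient rollout and a time at which $R\ge1$. By (2.2),

$$v=\sum_k\phi_k\hat u_k+\phi_0\mathbf 1,\qquad \phi_k=\frac{\delta_kw_k}R\,\hat u_k^TXv,\qquad \phi_0=\frac{\sigma}{R}\mathbf 1^TXv\le\frac{\varepsilon\delta_\nu}2 .$$

Since $v_{f_k}=\phi_k/2+\phi_0$, the reservoir contributes at most $(1-\delta_k)(\phi_k+2\phi_0)$ to $R\phi_k$. Therefore

$$\phi_k\le\frac{\delta_k}{R-1+\delta_k}\,w_k\,u_k^TXv+\varepsilon. \tag{4.8}$$

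If all groups in the support of $u_k$ are exhausted, this gives $\phi_k\le\varepsilon$. Otherwise $\phi_k\le v_i\le1$ for an unexhausted group $i$ in that support. In both cases $v_{f_k}<1$. So no reservoir is served before $\eta_P$.

Retaining only the $k$th term of (4.6), we now have

$$R\ge1-\delta_k+\delta_kw_ku_k^TXu_k\qquad\text{on }[0,\eta_P]. \tag{4.9}$$

Initially $w_1u_1^TXu_1\ge1.45$, so $\mathscr R_0>1+\varepsilon\delta_1$. There are thus times $0=\tau_0<\tau_1<\dots<\tau_\nu<\eta_P$ with $R(\tau_k)=1+\varepsilon\delta_k$ for $k\ge1$. From (4.9),

$$w_k\,u_k^TX(\tau_k)\,u_k\le1+\varepsilon. \tag{4.10}$$

If $\tau\le\tau_k$ and $l>k$, the fraction in (4.8) for venue $l$ is at most $\delta_l/(\varepsilon\delta_k)\le\varepsilon$. Hence

$$\phi_l(\tau)=O(\sqrt\varepsilon)\qquad\text{for }\tau\le\tau_k,\ l>k. \tag{4.11}$$

*Step 3: The rollout exhausts the decoys.* We prove the following by induction on $k$.

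- **(A)** No point listed after position $k$ is served during $[0,\tau_k]$.
- **(B)** If entry $k$ is a point $i$, then $x_i(\tau_k)\le2\sqrt\varepsilon$. If it is a set $E_m$, then $d_m$ is exhausted at $\tau_k$.

Assume both statements for all smaller indices. For (A) it suffices to consider $\tau\in[\tau_{k-1},\tau_k]$.

Cut the list after position $k$, and let $T$ be the matrix in Lemma 4.3(iv). Call the sets before the cut *open* and the points after it *pending*. For an open set $E_m$, let $\psi_m$ be the value of $\phi$ at its venue. By (4.11), each pending point satisfies

$$v_i=\sum_{m\text{ open},\ i\in E_m}\psi_m+O(\sqrt\varepsilon). \tag{4.12}$$

Call an open set $E_m$ *passive* if both $d_m$ and $d_{m+1}$ are exhausted. By (B), all open sets except possibly the last two are passive. An open set that is not passive has $\psi_m\le1/10$, because an unexhausted decoy has $v\le1$.

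For a passive set, (4.8) gives

$$\psi_m\le\frac{19}{20H}\sum_{i\in E_m}x_iv_i+\varepsilon .$$

The sum has three parts.

- Points listed before position $k$ contribute $O(\sqrt\varepsilon)$, by (B).
- Entry $k$ contributes at most $\chi_m$, where $\chi_m=1$ if that entry is a point of $E_m$, and $\chi_m=0$ otherwise.
- Pending points contribute at most $H\psi_m+H(T\psi)_m+O(\sqrt\varepsilon)$, by (4.12).

Rearranging, we obtain for passive sets

$$\psi_m\le19\big((T\psi)_m+\chi_m/H\big)+O(\sqrt\varepsilon). \tag{4.13}$$

By Lemma 4.3(iii), each column of $T$ has entries at most $\kappa$ and sum at most $D$. Its Euclidean norm is therefore at most $\sqrt{D\kappa}$. Also $\|\chi\|_2/H\le\sqrt D/H\le\sqrt{D\kappa}$.

Let $\psi^\circ$ be the restriction of $\psi$ to the passive sets. From (4.13) and $\|T\|\le1/38$,

$$\|\psi^\circ\|_2\le\tfrac12\|\psi^\circ\|_2+19\big(\tfrac2{10}+1\big)\sqrt{D\kappa}+O(\sqrt\varepsilon).$$

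So $\|\psi^\circ\|_2\le46\sqrt{D\kappa}+O(\sqrt\varepsilon)$. A point lies in at most $D$ sets. By (4.12) and the Cauchy–Schwarz inequality, every pending point has

$$v_i\le\tfrac2{10}+46D\sqrt\kappa+O(\sqrt\varepsilon)\le0.66+O(\sqrt\varepsilon)<1 .$$

By (2.3) it is not served. This proves (A).

If entry $k$ is a point, (B) follows directly from (4.10). Suppose that it is the set $E_m$. By (A) and Lemma 4.3(ii), no point of $E_m$ has received vaccine at $\tau_k$. Thus (4.10) reads

$$0.95+0.4\,q_{d_m}+0.1\,q_{d_{m+1}}\le1+\varepsilon .$$

It follows that $q_{d_{m+1}}<1$, so $d_{m+1}$ was served at some time $\tau\le\tau_k$. At that time, (2.3) and (4.11) give

$$1=v_{d_{m+1}}=10\phi_k+O(\sqrt\varepsilon).$$

Then $v_{d_m}\ge20\phi_k>1$, which is possible only if $d_m$ was already exhausted. This proves (B) and completes the induction.

*Step 4: Counting doses.* The decoys $d_1,\dots,d_M$ are all exhausted before $\eta_P$. By (4.7) and Lemma 4.3(i),

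$$\frac{\eta_P}{\eta_*}\ge\frac{MH}{950\,|\Omega|}\ge\frac{(\ln L)^2}{950\cdot4000}.$$

Given a large $n$, choose $L$ of order $n^{1/7}$ so that there are at most $n$ groups. ∎

### 4.4 The case of arbitrary eigenvalues

*Proof of Theorem 4.2* Let $p^*$ solve Problem (II), and consider a time $\tau\le\eta_P$. Since $r(BX^*)\le1\le R$, we have $X^*BX^*\preceq RX^*$. Testing this on the vector $(q_iv_i)$ gives

$$\sum_{i,j}b_{ij}\,q_i^*q_j^*\,x_iv_i\,x_jv_j\le R\sum_iq_ix_iv_i^2 .$$

Because $q_i^*q_j^*\ge1-p_i^*-p_j^*$, Eq. (2.2) shows that the left side is at least $R\sum_i(1-2p_i^*)x_iv_i^2$. Hence

$$\sum_ip_ix_iv_i^2\le2\sum_ip_i^*x_iv_i^2\le2\eta_* .$$

In particular, $N_jp_j(1-p_j)\le2\eta_*$ whenever group $j$ is served. The values of $p_j$ at such times are dense in $[0,P_j(\eta_P)]$ when $P_j(\eta_P)>0$. Letting $p_j\to P_j(\eta_P)/2\le1/2$ gives $N_jP_j(\eta_P)\le8\eta_*$. Summing over $j$ proves the upper bound.

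For the lower bound, take $N_i=1$ for $i<n$ and $N_n=2$. First let $b_{in}=b_{ni}=2^{n-1-i}$ for $i<n$, with all other entries zero. Consider the path that exhausts groups $1,\dots,n-2$ in turn. On this path $R$ is a simple eigenvalue, and

$$R^2=2\sum_{i<n}b_{in}^2x_i\ge2,\qquad v_i/v_n=2b_{in}/R\quad(i<n).$$

On its $j$th segment, $R^2\le\frac83b_{jn}^2$. Therefore $v_j^2\ge\frac32v_n^2$, and $v_j\ge2v_i$ for $j<i<n$.

Now add a small $\sigma>0$ to every entry of $B$. By compactness, $R>1$ still holds along the path, and on the $j$th segment group $j$ remains strictly better than every group $i>j$. These inequalities also hold in a neighborhood of the segment, so a gradient rollout cannot leave the path. Thus $\eta_P\ge n-2$. Vaccinating group $n$ alone gives $\mathscr R_v=\sigma(n-1)<1$, so $\eta_*\le2$. ∎

## 5 Discussion

Poghotanyan et al. (2018) introduced condition (M) to secure convexity. For positive balanced mixing it also ensures that doses given according to the gradient never need to be reassigned. Convexity alone does not ensure this. It fails for four groups formed from two Jacquez matrices, and with nonnegative eigenvalues the worst-case ratio of doses grows like $\log^2n$.

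In this class Problem (II) is a convex program, so the loss is not caused by local minima. It arises because doses that were best for an intermediate target become unnecessary for the final one. When the final target is known, solving Problem (II) first avoids the loss.

The lower bounds do not depend on infinitesimal doses. By the compactness argument of Sect. 2.1, they persist, up to an arbitrarily small error, when sufficiently small lots are given to a currently best group.

The results have limits. Theorem 4.1 determines the order of growth but not its leading constant, and the constant in part (b) is very small. The population constructed there has groups of very different sizes and $\mathscr R_0$ close to $1$. It rules out a guarantee of smaller order for the whole class, but it does not predict the loss for empirical contact matrices. The bounds also concern the doses needed for a given target. They do not determine the worst ratio of reproduction numbers at a given supply.

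## A Appendix

### A.1 Proof of Theorem 3.1

Let $A=B^{-1}$. By (M) we can write $A=\lambda I-F$ with $F$ symmetric and nonnegative. Since $B\mathbf 1>0$ and $A(B\mathbf 1)=\mathbf 1>0$, we have $r(F)<\lambda$. So $A$ and $B$ are positive definite.

Fix a gradient rollout and $\eta<N$, and put

$$V_i=\sup_{0\le\tau\le\eta}v_i(\tau).$$

This is finite, because (2.2) bounds every ratio $v_i/v_j$ by $\max b_{kl}/\min b_{kl}$.

For each $i$ there are times $\tau_k\le\eta$ with

$$v_i(\tau_k)\to V_i,\qquad x_i(\tau_k)\to x_i(\eta).$$

If $P_i(\eta)=0$, any sequence approaching the supremum will do. The same is true if $V_i>1$, since the group is then eventually exhausted at those times. In the remaining case, (2.3) gives $V_i=1$. We then take times at which $i$ is served and its coverage approaches $P_i(\eta)$.

The off-diagonal entries of $A$ are nonpositive, so

$$(AV)_i\le\big(Av(\tau_k)\big)_i+A_{ii}\big(V_i-v_i(\tau_k)\big).$$

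Using $Av=Xv/R$ and $R(\tau_k)\ge R(\eta)$, and passing to the limit, we find

$$\big(R(\eta)A-X(\eta)\big)V\le0 .$$

The symmetric matrix on the left annihilates the positive vector $v(\eta)$. Taking the inner product with $v(\eta)$ shows that equality holds in every coordinate. By simplicity of the eigenvalue, $V=\theta v(\eta)$ for some $\theta\ge1$. Every group that is unexhausted at $\eta$ has $V_i\le1$, so $\theta=1$.

Consequently $v_i(\eta)=V_i\ge1$ for every group that has received vaccine. Lemma 3.3 shows that $P(\eta)$ is the unique solution of Problem (I). Applied at $\eta=\eta_P$, it also gives $\eta_P=\eta_*$. The case $\eta=N$ is trivial. ∎

### A.2 Proof of Theorem 3.2

Suppose that for every choice of contact rates some rollout solves Problem (I) for all $\eta$. We show that (M) holds. We may take $\rho=1$.

#### A.2.1 A property inherited by submatrices

The matrix $G=(c_{ij}/\omega_j)$ is symmetric and positive, and its $2\times2$ principal minors are positive. Put $\alpha_i=1/a_i$ and $y_i=t\omega_iq_i/\alpha_i$. Reaching $\mathscr R_v\le1/t$ with the fewest doses is equivalent to

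$$\Pi(t):\qquad\text{maximize }\sum_i\alpha_i^2y_i\quad\text{subject to}\quad 0\le y_i\le t\omega_i/\alpha_i,\quad r(\operatorname{diag}(y)G)\le1 .$$

The spectral constraint implies $y_i\le1/G_{ii}$. A rollout that is optimal for all supplies reaches every target with the fewest doses. Hence $G$ has the following property.

**(N)** For all $\alpha>0$ and $0<t<t'$, there are solutions $y$ of $\Pi(t)$ and $y'$ of $\Pi(t')$ with $y'/t'\le y/t$.

Every principal submatrix inherits (N). To see this, let $\alpha_k\to0$ for the deleted indices and take convergent subsequences of $y$ and $y'$. The restrictions of the limits are feasible for the smaller problems and satisfy the inequality. They are optimal because any competitor, extended by zeros, is feasible for the larger problems.

#### A.2.2 A sign condition

**Lemma A.1** *Let a symmetric positive matrix $G$ have property (N). Suppose that its index set is the disjoint union of a nonempty set $I$ and two indices $j,h$. If $G_{JJ}$ is positive definite for $J=I\cup\{j\}$, then*

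$$\mu:=G_{jh}-G_{jI}G_{II}^{-1}G_{Ih}\ge0 .$$

*Proof* For $0\le\theta<1/G_{hh}$, put

$$W_\theta=G_{JJ}+\frac{\theta}{1-\theta G_{hh}}\,G_{Jh}G_{hJ}.$$

By taking a Schur complement, a vector $y\ge0$ with $y_h=\theta$ satisfies the spectral constraint exactly when $r(\operatorname{diag}(y_J)W_\theta)\le1$. Equivalently, $\operatorname{diag}(y_J)\preceq W_\theta^{-1}$.

Choose $\alpha_I=G_{II}\mathbf 1$ and define

$$z(\theta)=\big((W_\theta)_{II}\big)^{-1}\alpha_I,\qquad \varphi(\theta)=\alpha_I^Tz(\theta),\qquad \psi(\theta)=(W_\theta)_{jI}\,z(\theta).$$

Then $z(0)=\mathbf 1$ and $\psi'(0)=\mu\,G_{hI}\mathbf 1$.

Suppose $\mu<0$. Choose $\theta_0\in(0,1/G_{hh})$ so that $z>0$ and $\psi$ is strictly decreasing on $[0,\theta_0]$. Testing the constraint on the vector $(\alpha_I,\psi)=W_\theta(z,0)$ gives

$$\sum_{i\in I}\alpha_i^2y_i+\psi(\theta)^2y_j\le\varphi(\theta). \tag{A.1}$$

For $\theta\le\theta_0$ and $\epsilon\ge0$, let $\zeta=(z(\theta),\epsilon)$. Define $y(\theta,\epsilon)$ by $y_h=\theta$ and $y_i=\zeta_i/(W_\theta\zeta)_i$ for $i\in J$. This vector satisfies the spectral constraint, because $\operatorname{diag}(y_J)W_\theta\zeta=\zeta$ and $\zeta$ is positive on the support of $y_J$. At $\epsilon=0$ it has $y_j=0$ and gives equality in (A.1).

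Set

$$\alpha_j=\psi(\theta_0/2),\qquad t'=\theta_0\alpha_h/\omega_h,\qquad t=t'/4 .$$

Take $\alpha_h$ so large that $\varphi(\theta)+\alpha_h^2\theta$ increases on $[0,\theta_0]$, and that $t\omega_i/\alpha_i\ge1/G_{ii}$ for $i\in J$. The upper bounds on $y_J$ are then redundant in both problems.

In $\Pi(t)$ we have $y_h\le\theta_0/4$, so $\psi(y_h)>\alpha_j$. By (A.1), a feasible vector with $y_j>0$ is strictly worse than $y(y_h,0)$. Thus every solution has $y_j=0$.

In $\Pi(t')$, the best value with $y_j=0$ is attained at $y(\theta_0,0)$. The derivative of the objective along $y(\theta_0,\epsilon)$ at $\epsilon=0$ is

$$-\psi(\theta_0)+\alpha_j^2/\psi(\theta_0)>0 .$$

Thus every solution has $y_j>0$. This contradicts (N). ∎

#### A.2.3 Completion of the proof

Applying Lemma A.1 to $3\times3$ principal submatrices gives

$$G_{kj}G_{hh}\ge G_{kh}G_{hj}\qquad(k,j\ne h). \tag{A.2}$$

For $k=j$ this holds strictly, by the assumption on minors.

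We show by induction on its order that each principal submatrix $G_{EE}$ is positive definite, and that its inverse has nonpositive off-diagonal entries. Orders $1$ and $2$ are immediate.

Let $|E|\ge3$, fix $h\in E$, and put $J=E\setminus\{h\}$ and $g=G_{JJ}^{-1}G_{Jh}$. For $j\in J$ and $I=J\setminus\{j\}$, block elimination and Lemma A.1 give

$$g_j=\frac{G_{jh}-G_{jI}G_{II}^{-1}G_{Ih}}{G_{jj}-G_{jI}G_{II}^{-1}G_{Ij}}\ge0 .$$

Since $G_{Jh}>0$, some $g_k$ is positive. By (A.2),

$$G_{kh}=\sum_{j\in J}G_{kj}g_j>\frac{G_{kh}}{G_{hh}}\,G_{hJ}\,g .$$

So the Schur complement $G_{hh}-G_{hJ}g$ is positive, and $G_{EE}$ is positive definite. Column $h$ of its inverse is a positive multiple of $(-g,1)$. As $h$ was arbitrary, the induction is complete.

Finally, $C^{-1}=\operatorname{diag}(\omega)^{-1}G^{-1}$, so (M) holds. ∎
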